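\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\UU}{\mathcal U}
\newcommand{\op}{{\mathcal L}}
\newcommand{\hs}{{\mathcal S}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Sharp Consistency Threshold and Limit Laws for Principal Components of $L^p$-$m$-approximable Processes in Cartesian Product Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
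\maketitle

\begin{abstract}
The principal components of $m$ stacked observations of a functional time series are used in Yule--Walker estimation and in singular spectrum analysis, with $m$ growing with the sample size $N$. This article determines when their empirical versions are consistent. For $L^4$-$m$-approximable processes with a smooth, nondegenerate spectral peak, and for $m=\mathrm o(N)$ and $j=\mathrm o(m)$, the $j$th empirical eigenprojection is consistent if and only if $m^5/(j^2N)\to0$. Hence the leading components are the first to fail. Below the threshold we obtain exact rates and distribution-free limit laws. For $m$ of order $N^{1/5}$, the eigenelements converge to those of a Dirichlet Laplacian perturbed by a convolution with white noise. For larger $m$, the leading empirical eigenfunctions become orthogonal to every deterministic direction. Consequences for confidence intervals and for functional ARMA estimation are derived.
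\end{abstract}

\section{Introduction}

Many procedures for a functional time series $(X_k)$ in a Hilbert space $\HH$ begin by forming the vectors $(X_k,\dots,X_{k-m+1})^\top\in\HH^m$ and diagonalizing their empirical covariance operator. Estimators for functional autoregressive (fAR), fARMA and invertible processes are regularized by projecting onto the leading eigenfunctions, see \cite{KRA}. In singular spectrum analysis these eigenfunctions are themselves the output, see \cite{BK} and \cite{Haghbin}, and it has long been observed that they can be misleading for autocorrelated noise, see \cite{AS}. In both settings the Cartesian power $m$ grows with the sample size $N$. The classical theory of \cite{DPR} and \cite{HK} then no longer applies, because the operator and its spectral gaps change with $N$.

Our starting point is \cite{Kuehnert}, who bounded the mean squared error of the first $k$ eigenfunctions under $L^4$-$m$-approximability by a multiple of $m^3/N$ divided by the square of the smallest of the first $k$ spectral gaps. That article leaves open how the gaps depend on $m$, and it proposes the asymptotic distribution of the estimation errors as a research topic. For scalar series the population operator is a Toeplitz matrix, and much is known about it. Its extreme eigenvalues were found by \cite{KMS}, and its extreme eigenvectors by \cite{Parter}, \cite{BGMU} and, for several peaks, \cite{Rojas}. Growing indices are treated for unimodal symbols in \cite{DIK} and \cite{BBGM}, and orders of magnitude for block matrices are in \cite{Serra}. On the sampling side, \cite{XW} studied operator norm errors of autocovariance matrices, and \cite{Rojas} noted that the Davis--Kahan bound for their eigenvectors deteriorates like $m^2$. \cite{BHR} derived limit laws for the eigenelements of long-run covariance estimators, where the gaps are fixed. We know of no necessary condition for consistency, and of no limit law, for the eigenfunctions of the stacked operator as $m\to\infty$.

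This article provides both, under four moments and without linearity or Gaussianity. Suppose that the norm of the spectral density operator has a nondegenerate peak. We first show that the eigenfunctions of index $j=\mathrm o(m)$ are modulated sine waves, which come in pairs if the peak is not at frequency $0$ or $\pi$, and that the gaps are of order $j/m^2$. The main result is that the $j$th empirical eigenprojection is consistent if and only if
\[
m^5/(j^2N)\to0 .
\]
Its error is then of exact order $j^{-1}\sqrt{m^5/N}$. In contrast to ordinary functional principal component analysis, the error decreases with $j$. For fixed $j$ we describe the whole transition. The limit laws are built from Gaussian variables if $m^5/N\to0$. They are given by a random operator if $m^5/N$ has a positive limit. If $m^5/N\to\infty$, two independent samples produce asymptotically orthogonal eigenfunctions.

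Section \ref{sec:prelim} fixes the notation and the dependence concept. The theorems are stated in Section \ref{sec:main} and applied in Section \ref{sec:cons}. Section \ref{sec:concl} closes with open questions, and Appendix \ref{sec:proofs} contains the proofs.

Limits are taken as $N\to\infty$ along a sequence $m=m_N\to\infty$ with $m=\mathrm o(N)$. The letters $c,K$ stand for positive constants that may change from line to line and do not depend on $N$, $m$ or $j$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}

Let $\HH$ be a real separable Hilbert space. We take it to be infinite-dimensional, which can always be arranged by an embedding. The inner product of its complexification $\HH_{\mathbb C}$ is linear in the first argument. We write $\|\cdot\|_\op$ and $\|\cdot\|_\hs$ for the operator and Hilbert--Schmidt norms, $x\otimes y=\langle x,\cdot\rangle y$, and $\nu_p(Y)=(\E\|Y\|^p)^{1/p}$. Scalars are identified with multiples of the identity. For tight sequences of random vectors, $Y_N\simeq Z_N$ means that the bounded Lipschitz distance between their laws tends to zero.

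Let $(X_k)_{k\in\mathbb Z}\subset\HH$ be centered and stationary, and let $X_k^{[m]}=(X_{k-t})_{t=0}^{m-1}\in\HH^m$. With $n=N-m+1$, put
\[
C=\E\,X_0^{[m]}\otimes X_0^{[m]},\qquad
\hat C=\frac1n\sum_{k=m}^NX_k^{[m]}\otimes X_k^{[m]},\qquad
\Delta=\hat C-C,\qquad \sigma=\sqrt{m/n}.
\]
The eigenvalues of $C$ and $\hat C$, repeated by multiplicity, are $\lambda_1\ge\lambda_2\ge\cdots$ and $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. Corresponding orthonormal eigenfunctions are $c_k$ and $\hat c_k$, the latter chosen in any measurable way.

\subsection{Comments on approximability and the spectral density}

Suppose that $X_k=f(\varepsilon_k,\varepsilon_{k-1},\dots)$ with i.i.d.\ $\varepsilon_k$ and $\nu_4(X_0)<\infty$. Let $X_k^{(k)}$ arise from $X_k$ by replacing all $\varepsilon_i$, $i\le0$, with independent copies. Following \cite{HK}, the process is \emph{$L^4$-$m$-approximable} if $\sum_{k\ge1}\nu_4(X_k-X_k^{(k)})<\infty$.

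We use this property through the coefficients of \cite{Wu}. A superscript $\{i\}$ indicates that only $\varepsilon_i$ is replaced. For a centered process $Y_k=g(\varepsilon_k,\varepsilon_{k-1},\dots)$ with four moments, let
\[
\delta_k(Y)=\nu_4\big(Y_k-Y_k^{\{0\}}\big),\qquad \Theta(Y)=\sum_{k\ge0}\delta_k(Y).
\]
Since $\delta_k(X)\le2\nu_4(X_k-X_k^{(k)})$ for $k\ge1$, approximability gives $\Theta(X)<\infty$. Let $\mathcal F_i$ be generated by $\varepsilon_i,\varepsilon_{i-1},\dots$ The martingale projections $\mathcal P_i=\E(\cdot|\mathcal F_i)-\E(\cdot|\mathcal F_{i-1})$ satisfy $\mathcal P_iQ=\E(Q-Q^{\{i\}}|\mathcal F_i)$. Thus $\nu_4(\mathcal P_{k-l}Y_k)\le\delta_l(Y)$, and by orthogonality
\begin{equation}\label{eq:basic}
\nu_2^2(Q-\E Q)\le\sum_i\nu_2^2\big(Q-Q^{\{i\}}\big),\qquad
\sum_{h\in\mathbb Z}\|\E\,Y_0\otimes Z_h\|_\op\le\Theta(Y)\Theta(Z).
\end{equation}

Let $\Gamma_h=\E\,X_0\otimes X_h$ and
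\[
F(\theta)=\sum_{h\in\mathbb Z}\Gamma_he^{\ii h\theta},\qquad \mu(\theta)=\|F(\theta)\|_\op,\qquad\mu_0=\max_\theta\mu(\theta).
\]
Up to normalization, $F$ is the spectral density operator. It is compact and nonnegative, and $F(-\theta)=\overline{F(\theta)}$. On $\ell^2(\mathbb Z;\HH_{\mathbb C})$ define $(Tv)_t=\sum_h\Gamma_hv_{t+h}$. Under the transform $\tilde v(\theta)=\sum_tv_te^{-\ii t\theta}$, the operator $T$ becomes multiplication by $F$, so $0\le T\le\mu_0$. The compression of $T$ to the coordinates $0,\dots,m-1$ is $C$.

\section{Main results}\label{sec:main}

\begin{assumption}\label{as:1}
The process $(X_k)$ is centered, $L^4$-$m$-approximable, and not almost surely zero.
\end{assumption}

\begin{assumption}\label{as:2}
We have $\sum_hh^4\|\Gamma_h\|_\op<\infty$. There is exactly one $\theta_0\in[0,\pi]$ with $\mu(\theta_0)=\mu_0$, the eigenvalue $\mu_0$ of $F(\theta_0)$ is simple, and $a\coloneqq-\mu''(\theta_0)/2>0$.
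\end{assumption}

Simplicity makes $\mu$ a $C^4$ function near $\theta_0$, so $a$ is well defined. Assumption \ref{as:2} involves only second moments, and its summability condition holds for every causal fARMA process with geometrically decaying coefficients.

Set $(d,\mathbb K)=(1,\mathbb R)$ if $\theta_0\in\{0,\pi\}$, and $(d,\mathbb K)=(2,\mathbb C)$ otherwise. Let $\varphi$ be a unit vector with $F(\theta_0)\varphi=\mu_0\varphi$, chosen real if $d=1$. The eigenvalues will turn out to form groups of size $d$, so we put
\[
I_j=\{d(j-1)+1,\dots,dj\},\qquad P_j=\sum_{k\in I_j}c_k\otimes c_k,\qquad \hat P_j=\sum_{k\in I_j}\hat c_k\otimes\hat c_k .
\]
If $d=1$, then $\|\hat P_j-P_j\|_\hs$ agrees with $\min_\pm\|\hat c_j\pm c_j\|$ up to a factor between $1$ and $\sqrt2$.

Let $\UU=L^2([0,1];\mathbb K)$, regarded as a real Hilbert space with $(u,w)=\re\int u\bar w$. Its elements are extended by zero to $\mathbb R$. Put $e_j(y)=\sqrt2\sin(\pi jy)$. Let $(u_k)$ be the orthonormal basis $e_1,e_2,\dots$ if $d=1$, and $e_1,\ii e_1,e_2,\ii e_2,\dots$ if $d=2$. The projection onto $\mathbb Ke_j$ is $\Pi_j$. A continuous $u\in\UU$ and a frequency $\omega$ define the vector
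\[
J_\omega u=\Big(\sqrt{d/m}\,\re\big[e^{\ii\omega t}u(t/m)\varphi\big]\Big)_{t=0}^{m-1}\in\HH^m .
\]

\subsection{The population eigenelements}

For small $x$ there is a unique $\omega(x)$ near $\theta_0$ with $\int_{-1}^1\mu'(\omega(x)+sx)\,ds=0$, by the implicit function theorem. Thus
\[
\Lambda(x)\coloneqq\mu(\omega(x)+x)=\mu(\omega(x)-x).
\]
The functions $\omega$ and $\Lambda$ are even and $C^3$, and $\omega\equiv\theta_0$ if $d=1$. As $x\to0$,
\begin{equation}\label{eq:Lambda}
\omega(0)=\theta_0,\quad\omega'(x)=\mathrm O(x),\qquad\Lambda(0)=\mu_0,\quad\Lambda'(x)=-2ax(1+\mathrm O(x)).
\end{equation}
Let $\mathcal V_j=\{J_{\omega(\pi j/m)}(\zeta e_j):\zeta\in\mathbb K\}$.

\begin{theorem}\label{th:pop}
Let Assumptions \ref{as:1}--\ref{as:2} hold. There is $\alpha>0$ such that for all $m$, $j\le\alpha m$ and $k\in I_j$,
\[
|\lambda_k-\Lambda(\pi j/m)|\le K\frac{j^{3/2}}{m^{5/2}},\qquad
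\operatorname{dist}(c_k,\mathcal V_j)\le K\sqrt{\frac jm},\qquad
\max_t\|(c_k)_t\|\le\frac K{\sqrt m}.
\]
In particular, for $0\le j<l\le\alpha m$, $k\in I_j$ and $k'\in I_l$, with $\lambda_k$ read as $\mu_0$ if $j=0$,
\begin{equation}\label{eq:gap}
\lambda_k-\lambda_{k'}=\frac{a\pi^2(l^2-j^2)}{m^2}\Big(1+\mathrm O\big(\sqrt{l/m}\big)\Big).
\end{equation}
\end{theorem}

We take $\alpha$ so small that the last factor in \eqref{eq:gap} lies in $[1/2,2]$.

\subsection{The consistency threshold}

The ratio of the sampling noise $\mu_0\sigma$ to the unit of spacing $a\pi^2/m^2$ is
\[
r=r_N\coloneqq\frac{\mu_0}{a\pi^2}\sqrt{\frac{m^5}{n}} .
\]

\begin{theorem}\label{th:threshold}
Let Assumptions \ref{as:1}--\ref{as:2} hold.
\begin{enumerate}
\item[\textnormal{(a)}] There is $\alpha'>0$ such that for all $N\ge m$ and $j\le\alpha'm$,
\[
\E\|\hat P_j-P_j\|_\hs^2\le K\frac{m^5}{j^2n}.
\]
\item[\textnormal{(b)}] Let $j=j_N=\mathrm o(m)$. Then $\|\hat P_j-P_j\|_\hs\to0$ in probability if and only if $m^5/(j^2N)\to0$. If $\liminf r/j>0$, relabelling the eigenfunctions does not help:
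\begin{equation}\label{eq:none}
\lim_{\eta\downarrow0}\limsup_{N\to\infty}\Prob\big(\hat C\text{ has a unit eigenfunction }\hat c\text{ with }\|\hat c-P_j\hat c\|\le\eta\big)=0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
For $d=1$, inserting \eqref{eq:gap} into the bound of \cite{Kuehnert} gives $\mathrm O(m^7/N)$. Part (a) gives $\mathrm O(m^5/N)$, even for the sum of the squared errors over all $j\le\alpha'm$. If $N^{1/5}\ll m\ll N^{1/3}$, then $1\ll r\ll m$. In this range the components with $j=\mathrm O(r)$ are inconsistent, while those with $r\ll j\ll m$ are consistent.
\end{remark}

\subsection{Limit laws below, at and above the threshold}

Let $B$ be a two-sided standard Brownian motion, and let $\tilde u(\xi)=\int u(y)e^{-\ii\xi y}dy$. Define a symmetric Gaussian form on $\UU$ by
\[
W(u,w)=\frac1{\sqrt{\pi d}}\int_{\mathbb R}\re\big(\tilde u(\xi)\overline{\tilde w(\xi)}\big)\,dB(\xi).
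\]
It represents a convolution on $[0,1]$ whose symbol is white noise. Write $W_{jl}$ for the $d\times d$ matrix $(W(u_k,u_{k'}))_{k\in I_j,k'\in I_l}$. Let $A=\sum_jj^2\Pi_j$, which is $-\pi^{-2}d^2/dy^2$ with Dirichlet boundary conditions. Put
\[
\kappa_{jj}=\frac13+\frac5{2\pi^2j^2},\qquad
\kappa_{jl}=\frac2{\pi^2}\Big(\frac1{(j-l)^2}+\frac1{(j+l)^2}\Big),\quad j\ne l .
\]

\begin{proposition}\label{pr:W}
\begin{enumerate}
\item[\textnormal{(a)}] We have $\operatorname{Cov}(W(e_j,e_j),W(e_l,e_l))=2\kappa_{jl}/d$. If $j-l$ is even, then $W_{jl}$ is the identity matrix times $W(e_j,e_l)\sim\mathcal N(0,2\kappa_{jl}/d)$. If $j-l$ is odd, then $\E\|W_{jl}\|_\hs^2=2(d-1)\kappa_{jl}$.
\item[\textnormal{(b)}] The operator $V$ on $\UU$ with blocks $W_{jl}/(jl)$ is a.s.\ Hilbert--Schmidt. For each $\rho>0$, the form $((1-\rho V)A^{1/2}u,A^{1/2}u)$ defines a self-adjoint operator
\[
H_\rho=A-\rho W
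\]
that is bounded below and has compact resolvent. Almost surely its distinct eigenvalues $\ell_1^\rho<\ell_2^\rho<\cdots$ all have multiplicity $d$, and its eigenprojections satisfy $\Pi_j^\rho\ne\Pi_j$ for all $j$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{th:sub}
Let Assumptions \ref{as:1}--\ref{as:2} hold, and let $j=j_N=\mathrm o(m)$ with $r/j\to0$. Then, for $k\in I_j$,
\[
\sqrt{\frac{dN}{2\kappa_{jj}m}}\;\frac{\hat\lambda_k-\lambda_k}{\mu_0}\stackrel d\longrightarrow\mathcal N(0,1),
\]
and
\[
\frac jr\,\|\hat P_j-P_j\|_\hs\simeq \Xi_j\coloneqq\Big(2\sum_{l\ne j}\frac{j^2\|W_{jl}\|_\hs^2}{(l^2-j^2)^2}\Big)^{1/2}.
\]
The families $(\Xi_j)_{j\ge1}$ and $(1/\Xi_j)_{j\ge1}$ are tight.
\end{theorem}

\begin{theorem}\label{th:crit}
Let Assumptions \ref{as:1}--\ref{as:2} hold, and let $r\to\rho\in(0,\infty)$. There are nonrandom unitary maps $U=U_m\colon\UU\to\HH^m$ with $\|Uu_k-J_{\theta_0}u_k\|\to0$ for each $k$ such that, jointly for any finite set of indices $j$ and $k\in I_j$,
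\[
\frac{m^2}{a\pi^2}(\mu_0-\hat\lambda_k)\stackrel d\longrightarrow\ell_j^\rho,\qquad
U^*\hat P_jU\stackrel d\longrightarrow\Pi_j^\rho .
\]
The second convergence is in the space of Hilbert--Schmidt operators.
\end{theorem}

The last regime requires neither uniqueness nor nondegeneracy of the peak.

\begin{theorem}\label{th:super}
Let Assumption \ref{as:1} hold, let $\sum_hh^2\|\Gamma_h\|_\op<\infty$, and let $m^5/N\to\infty$. Then, for each fixed $k$, we have $(\hat\lambda_k-\mu_0)/\sigma\to\infty$ in probability, and
\[
\sup_{v\in\HH^m,\,\|v\|=1}\E\langle\hat c_k,v\rangle^2\to0 .
\]
\end{theorem}

\begin{remark}
(a) The limit in Theorem \ref{th:crit} depends on the process only through $d$ and $\rho$. Fourth-order cumulants, which enter for fixed $m$, have disappeared. The idea of describing a spectral edge by a random operator is familiar from \cite{RRV}. There the white noise acts by multiplication, whereas here it acts by convolution.

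(b) By conditioning, Theorem \ref{th:super} shows that $\hat c_k$ is asymptotically orthogonal to any unit vector computed from an independent sample.
\end{remark}

\section{Consequences of our results}\label{sec:cons}

\subsection{Consequences for inference on eigenelements}

Let $z$ be the $(1-p/2)$-quantile of $\mathcal N(0,1)$ and let $k\in I_j$. Under the conditions of Theorem \ref{th:sub} we have $\hat\lambda_k\to\mu_0$ in probability. Therefore the interval with endpoints
\[
\hat\lambda_k\Big(1\pm z\sqrt{2\kappa_{jj}m/(dN)}\Big)
\]
covers $\lambda_k$ with probability tending to $1-p$. No variance has to be estimated. If $k$ is fixed and $m^5/N\to\infty$, the coverage of the same interval tends to zero, by Theorem \ref{th:super} and $\lambda_k\le\mu_0$.

\begin{example}
Consider the fAR(1) process $X_k=\psi(X_{k-1})+\varepsilon_k$ with $\nu_4(\varepsilon_0)<\infty$ from \cite{Kuehnert}, Example 4.1(b). There $\psi$ and $\Gamma_0$ have common eigenfunctions $f_i$, with eigenvalues $1>\psi_1>\psi_2>\dots>0$ and $\gamma_1\ge\gamma_2\ge\dots>0$. The eigenvalues of $F(\theta)$ are $\gamma_i(1-\psi_i^2)|1-\psi_ie^{\ii\theta}|^{-2}$. So Assumption \ref{as:2} holds with $\theta_0=0$, $\varphi=f_1$ and
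\[
\mu_0=\gamma_1\frac{1+\psi_1}{1-\psi_1},\qquad a=\frac{\mu_0\psi_1}{(1-\psi_1)^2},\qquad r=\frac{(1-\psi_1)^2}{\pi^2\psi_1}\sqrt{\frac{m^5}n}.
\]
For $\psi_1=1/2$ and $N=10^4$, the ratio $r$ exceeds one already at $m=21$.
\end{example}

\begin{remark}
The threshold is a property of the empirical eigenfunctions. For $d=1$ and known $\theta_0$, Theorem \ref{th:pop} shows how to avoid it. Let $\hat\Gamma_h$ be the empirical lag-$h$ covariance operator, and let $\hat\varphi$ be a leading eigenfunction of $\sum_{|h|\le b}\hat\Gamma_he^{\ii h\theta_0}$, where $b\to\infty$ and $b^2=\mathrm o(N)$. By Lemma \ref{le:var} this sum is consistent for $F(\theta_0)$, so $\hat\varphi$ is consistent up to sign. The projections onto $(e^{\ii\theta_0t}\sin(\pi jt/m)\hat\varphi)_t$ then estimate $P_j$ consistently for all $j=\mathrm o(m)$, however fast $m$ grows. A related proposal for scalar series is made by \cite{Rojas}.
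\end{remark}

\subsection{Consequences for estimating fARMA parameters}

An invertible process satisfies $X_k=\sum_{i\ge1}\psi_i(X_{k-i})+\varepsilon_k$. In the approach outlined in \cite{Kuehnert}, Section 4.2, a Yule--Walker estimator of $\Psi_m=(\psi_1\cdots\psi_m)$ is projected onto $L$ leading empirical eigenfunctions, and the bias is controlled by a Sobolev condition. The next result restricts both ingredients when $m\to\infty$.

\begin{corollary}\label{co:arma}
Let Assumptions \ref{as:1}--\ref{as:2} hold, and let $0<\sum_i\|\psi_i\|_\hs<\infty$.
\begin{enumerate}
\item[\textnormal{(a)}] If $C$ is injective and $\beta>0$, then $\sum_kk^{2\beta}\|\Psi_mc_k\|^2\ge cm^{2\beta}$ for large $m$.
\item[\textnormal{(b)}] Let $m^2=\mathrm o(N)$, $L=\mathrm o(m)$ and $\hat Q=\sum_{k\le L}\hat c_k\otimes\hat c_k$. Then every estimator $\hat\Psi$ satisfies
\[
\|\hat\Psi\hat Q-\Psi_m\|_\op\ge\|\Psi_m\|_\op-\mathrm o_\Prob(1).
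\]
\end{enumerate}
\end{corollary}

Thus Sobolev norms in the eigenbasis of $C$ cannot be bounded uniformly in $m$. An estimator that keeps $\mathrm o(m)$ components is asymptotically no better than the zero operator.

\section{Concluding remarks}\label{sec:concl}

For stacked processes with a nondegenerate spectral peak, the ratio $r/j$ decides whether the $j$th empirical principal component is consistent, and it gives the size of the error. For fixed $j$ we have identified the limiting behavior on both sides of the threshold $m\asymp N^{1/5}$ and at the threshold itself.

For growing $j$ with $j=\mathrm O(r)$ we have proved inconsistency but no limit law. We expect, without having a proof, that asymptotic orthogonality persists whenever $j=\mathrm o(r)$. Degenerate peaks, long memory and windows $m$ of order $N$ also remain to be studied.

\appendix
\section{Proofs}\label{sec:proofs}

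\subsection{The sampling error}

The two lemmas of this subsection adapt the coupling and finite-memory techniques for quadratic forms of \cite{LW}. They need only Assumption \ref{as:1}. For centered $\HH$-valued processes $Y,Z$ driven by $(\varepsilon_k)$, let $\Delta^{Y,Z}$ be $n^{-1}\sum_{k=m}^NY_k^{[m]}\otimes Z_k^{[m]}$ minus its expectation.

\begin{lemma}\label{le:var}
For nonrandom $v\in\HH^m$ we have $\nu_2(\Delta^{Y,Z}v)\le K\Theta(Y)\Theta(Z)\sigma\|v\|$ with an absolute constant $K$. Each of the $m^2$ blocks of $\Delta$ has mean squared Hilbert--Schmidt norm at most $K/n$, so that $\E\|\Delta\|_\hs^2\le Km^2/n$.
\end{lemma}

\begin{proof}
Let $A_p$ be finitely many bounded operators from $\HH$ into a Hilbert space. Write $Y_p=\sum_{l\ge0}\mathcal P_{p-l}Y_p$ and apply Burkholder's inequality for each $l$. This gives
\begin{equation}\label{eq:lin}
\nu_4\Big(\sum_pA_pY_p\Big)\le K\Theta(Y)\Big(\sum_p\|A_p\|_\op^2\Big)^{1/2}.
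\end{equation}
Each coordinate of $n\Delta^{Y,Z}v$ has the form $Q-\E Q$, where $Q=\sum_{p,q}\langle a_{pq},Y_p\rangle Z_q$ and $\sum_{p,q}\|a_{pq}\|^2=n\|v\|^2$. We have
\[
Q-Q^{\{i\}}=\sum_q\Big(\sum_p\langle a_{pq},Y_p\rangle\Big)\big(Z_q-Z_q^{\{i\}}\big)+\sum_p\Big(\sum_qa_{pq}\otimes Z_q^{\{i\}}\Big)\big(Y_p-Y_p^{\{i\}}\big).
\]
Use H\"older's inequality and \eqref{eq:lin}, the second time with values in the Hilbert--Schmidt operators. Then $\nu_2(Q-Q^{\{i\}})$ is at most
\[
K\Theta(Y)\sum_q\delta_{q-i}(Z)\Big(\sum_p\|a_{pq}\|^2\Big)^{1/2}+K\Theta(Z)\sum_p\delta_{p-i}(Y)\Big(\sum_q\|a_{pq}\|^2\Big)^{1/2}.
\]
By \eqref{eq:basic} and Young's convolution inequality, $\nu_2^2(Q-\E Q)\le K\Theta(Y)^2\Theta(Z)^2n\|v\|^2$. Summing over the $m$ coordinates proves the first claim.

For $Q=\sum_{k=m}^NX_{k-s}\otimes X_{k-t}$ we have $\nu_2(Q-Q^{\{i\}})\le\nu_4(X_0)\sum_{k=m}^N(\delta_{k-s-i}(X)+\delta_{k-t-i}(X))$. The same two inequalities give $\nu_2^2(Q-\E Q)\le Kn$.
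\end{proof}

In the next lemma, $\theta_0\in[0,\pi]$ may be any maximizer of $\mu$, with $d$, $\mathbb K$ and $\varphi$ chosen as in Section \ref{sec:main}.

\begin{lemma}\label{le:clt}
Let $\omega=\omega_N\to\theta_0$, with $\omega=\theta_0$ if $d=1$. Let $w_1,\dots,w_L\in\UU$ be functions that may depend on $N$, are uniformly bounded, and have Lipschitz constants $\mathrm o(m)$ on $[0,1]$. Then $\langle J_\omega w_p,J_\omega w_q\rangle-(w_p,w_q)\to0$, and
\[
\Big(\frac{\langle\Delta J_\omega w_p,J_\omega w_q\rangle}{\mu_0\sigma}\Big)_{p,q\le L}\simeq\big(W(w_p,w_q)\big)_{p,q\le L}.
\]
\end{lemma}

\begin{proof}
Write $J=J_\omega$, and let $u,w,u',w'$ range over the given functions. We use two facts about uniformly bounded functions $g$ with support in a fixed interval and total variation $\mathrm o(m)$. First, $m^{-1}\sum_tg(t/m)=\int g+\mathrm o(1)$. Second, if $d=2$, summation by parts gives $m^{-1}\sum_te^{2\ii\omega t}g(t/m)=\mathrm o(1)$. These facts yield the claim on inner products.

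Suppose first that $X_k$ is a bounded function of $\varepsilon_k,\dots,\varepsilon_{k-M}$. We do not assume here that $\varphi$ is an eigenvector, and we put $\bar\mu=\langle F(\theta_0)\varphi,\varphi\rangle$. Let $Y_k(u)=\langle Ju,X_k^{[m]}\rangle$, so that
\[
G(u,w)\coloneqq\sigma^{-1}\langle\Delta Ju,Jw\rangle=\frac1{\sqrt{mn}}\sum_{k=m}^N\big(Y_k(u)Y_k(w)-\E Y_k(u)Y_k(w)\big).
\]
Let $\gamma_{uw}(y)=\int u(s+y)\overline{w(s)}\,ds$. By the two facts, uniformly in $h$,
\[
R_{uw}(h)\coloneqq\E Y_h(u)Y_0(w)=\sum_{|l|\le M}\sum_t\langle\Gamma_l(Ju)_{t+h+l},(Jw)_t\rangle=\bar\mu\re\big(e^{\ii\omega h}\gamma_{uw}(h/m)\big)+\mathrm o(1).
\]
The joint cumulant of $Y_h(u),Y_h(w),Y_0(u'),Y_0(w')$ is a sum of $\mathrm O(m)$ nonzero terms of size $\mathrm O(m^{-2})$. Both it and $R_{uw}(h)$ vanish for $|h|\ge m+M$. Since $m=\mathrm o(n)$, it follows that
\begin{align*}
\operatorname{Cov}(G(u,w),G(u',w'))&=\frac1m\sum_h\big(R_{uu'}R_{ww'}+R_{uw'}R_{wu'}\big)(h)+\mathrm o(1)\\
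&=\frac{\bar\mu^2}d\re\int\big(\gamma_{uu'}\overline{\gamma_{ww'}}+\gamma_{uw'}\overline{\gamma_{wu'}}\big)+\mathrm o(1)\\
&=\frac{\bar\mu^2}{\pi d}\int\re\big(\tilde u\overline{\tilde w}\big)\re\big(\tilde u'\overline{\tilde w'}\big)+\mathrm o(1).
\end{align*}
The last step is Plancherel's identity with $\tilde\gamma_{uw}=\tilde u\overline{\tilde w}$. The main term is the covariance of $\bar\mu W$.

Split the sum defining $G$ into blocks of length $m+M$. The variables $Y_k(u)$ have bounded eighth moments. So the block sums divided by $m$ are $1$-dependent with bounded fourth moments, and their number is asymptotic to $n/m\to\infty$. Along any subsequence on which the covariances converge, the Cram\'er--Wold device and the central limit theorem for $1$-dependent arrays \citep{Berk} give asymptotic normality. Hence $G\simeq\bar\mu W$.

For general $X$, let $X'_k=\E(X_k|\varepsilon_k,\dots,\varepsilon_{k-M})$. Then $\delta_k(X-X')\le2\min\{\delta_k(X),\nu_4(X_0-X_0')\}$, so $\Theta(X-X')\to0$ as $M\to\infty$. Truncating at a high level and recentering, we may also take $X'$ bounded. We have $\Delta-\Delta^{X',X'}=\Delta^{X-X',X}+\Delta^{X',X-X'}$. By Lemma \ref{le:var} and \eqref{eq:basic}, passing from $X$ to $X'$ therefore changes $G$ in $L^2$, and also $\bar\mu$, by $\mathrm O(\Theta(X-X'))$ uniformly in $N$. This proves the lemma.
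\end{proof}

\subsection{The population operator}

We first show that every eigenfunction near the top of the spectrum is close to a sine wave. The lemma allows a relaxed condition at the right endpoint, which will let us interpolate between $m$ and $m+1$. Write $\|v\|_\infty=\max_t\|v_t\|$.

\begin{lemma}\label{le:wave}
Let Assumptions \ref{as:1}--\ref{as:2} hold. There are $x_0,K>0$ with the following property. Let $0<x\le x_0$ and $\lambda=\Lambda(x)$. Let $v\ne0$ be an $\HH$-valued sequence supported in $\{0,\dots,m\}$ with
\begin{equation}\label{eq:relaxed}
(Tv)_t=\lambda v_t\quad(0\le t<m),\qquad\langle(Tv)_m-\lambda v_m,v_m\rangle\ge0 .
\end{equation}
Then there is an integer $j\ge1$ with
\[
|mx-\pi j|\le K\sqrt x,\qquad\operatorname{dist}(v,\mathcal V_j)\le K\sqrt x\,\|v\|,\qquad\|v\|_\infty\le K\|v\|/\sqrt m .
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega(x)$. All constants below are uniform in small $x$.

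\emph{Step 1: $v$ is small near the endpoints.} Let $\chi_t=(1-x|t|)_+$. The usual localization (IMS) identity reads
\begin{align*}
\langle(\mu_0-T)\chi v,\chi v\rangle={}&(\mu_0-\lambda)\|\chi v\|^2+\langle(\lambda-T)v,\chi^2v\rangle\\
&+\frac12\sum_{t,h}(\chi_{t+h}-\chi_t)^2\langle\Gamma_hv_{t+h},v_t\rangle .
\end{align*}
The second term is nonpositive by \eqref{eq:relaxed}. Also $\mu_0-\lambda\le Kx^2$, $\sum_t\chi_t^2\le K/x$ and $\sum_t(\chi_{t+h}-\chi_t)^2\le Kh^2x$. So the left side is at most $Kx\|v\|_\infty^2$.

Let $p$ be the monic polynomial of degree $d$ whose roots are the distinct numbers among $e^{\pm\ii\theta_0}$, and let $(Sv)_t=v_{t+1}$. Assumption \ref{as:2} gives $\mu_0-F(\theta)\ge c|p(e^{\ii\theta})|^2$. Hence $\|p(S)(\chi v)\|^2\le Kx\|v\|_\infty^2$. The roots of $p$ are simple and unimodular, so the recursion $p(S)$ has a bounded fundamental solution. Solving it from the left and using the Cauchy--Schwarz inequality gives $\|\chi_tv_t\|\le K\sqrt{x(1+t)}\|v\|_\infty$. Where $\chi_t<1/2$, this bound is trivial for $v_t$ itself. The same argument applies at the right endpoint, and therefore
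\begin{equation}\label{eq:ends}
\|v_t\|\le K\sqrt{x(1+\min\{t,m-t\})}\;\|v\|_\infty,\qquad0\le t\le m.
\end{equation}
Choosing $t$ with $\|v_t\|=\|v\|_\infty$ shows that $mx\ge c$.

\emph{Step 2: reduction to a scalar recursion.} Call a sequence $z$ \emph{negligible} if $z=z^-+z^+$ with
\[
\sum_t(1+|t|)\|z_t^-\|+\sum_t(1+|t-m|)\|z_t^+\|\le K\sqrt x\,\|v\|_\infty .
\]
The sequence $w=(\lambda-T)v$ vanishes for $0\le t<m$. Split it into its parts on $t<0$ and $t\ge m$. By \eqref{eq:ends} and $\sum_h|h|^{5/2}\|\Gamma_h\|_\op<\infty$, it is negligible. Put
\[
M_\pm(\theta)=2\cos x-2\cos(\theta\mp\omega)=4\sin\frac{\theta\mp\omega+x}2\,\sin\frac{\theta\mp\omega-x}2,
\]
and let $M=M_+$ if $d=1$ and $M=M_+M_-$ if $d=2$. We identify functions of $\theta$ with the corresponding Fourier multipliers.

We claim that $R(\theta)=M(\theta)(\lambda-F(\theta))^{-1}$ extends to a function with uniformly bounded $C^2$ norm. This is clear outside fixed small neighborhoods of $\pm\theta_0$. Near $\theta_0$, the top eigenprojection $P(\theta)$ of $F(\theta)$ is $C^4$, and $(\lambda-F)^{-1}-P/(\lambda-\mu)$ is uniformly $C^4$. Moreover
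\[
\lambda-\mu(\theta)=(\theta-\omega-x)(\theta-\omega+x)\,b(\theta),
\]
where $-b(\theta)$ is the second divided difference of $\mu$ at $\theta,\omega+x,\omega-x$. Being an average of $-\mu''/2$, the function $b$ is uniformly $C^2$ and at least $a/2$. The point $-\theta_0$ is symmetric, and the claim follows.

By Parseval's identity and the Cauchy--Schwarz inequality, the Fourier coefficients of $R$ satisfy $\sum_h(1+|h|)\|R_hy\|\le K\|y\|$ for all $y\in\HH_{\mathbb C}$. Hence $Mv=Rw$ is negligible.

\emph{Step 3: solving the recursion.} The sequences $g_t^\pm=-e^{\pm\ii\omega t}\sin(xt_+)/\sin x$ are fundamental solutions of $M_\pm$. So $y=g^\pm*(M_\pm y)$ for finitely supported $y$. If $d=1$, this gives $v=g^+*(Mv)$. If $d=2$, the zeros of $M_+$ stay away from those of $M_-$. Hence $A_+M_-+A_-M_+=1$ for some trigonometric polynomials $A_\pm$ with bounded degrees and coefficients, and
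\[
v=g^+*(A_+Mv)+g^-*(A_-Mv),
\]
where $A_\pm Mv$ are negligible. For $0\le t\le m$ and $s\in\mathbb Z$,
\[
|\sin(x(t-s)_+)-\sin(xt)|\le x|s|,\qquad|\sin(x(t-s)_+)|\le x|s-m| .
\]
Apply the first inequality to the parts $z^-$ and the second to the parts $z^+$. We obtain $b_\pm\in\HH_{\mathbb C}$, with $b_-=0$ if $d=1$, such that
\begin{equation}\label{eq:plane}
v_t=\sin(xt)\,y_t+\mathrm O\big(\sqrt x\|v\|_\infty\big),\qquad y_t=e^{\ii\omega t}b_++e^{-\ii\omega t}b_-,\qquad0\le t\le m .
\end{equation}
Let $\beta^2=\|b_+\|^2+\|b_-\|^2$. For small $x_0$, \eqref{eq:plane} implies $\|v\|_\infty\le K\beta$. Also $\max\{\|y_{m-1}\|,\|y_m\|\}\ge c\beta$, because $\omega$ stays away from $0$ and $\pi$ when $d=2$. Comparing \eqref{eq:ends} and \eqref{eq:plane} at $t=m-1,m$ gives $|\sin(mx)|\le K\sqrt x$. Since $mx\ge c$, there is $j\ge1$ with $|mx-\pi j|\le K\sqrt x$.

\emph{Step 4: the directions $b_\pm$.} Let $\omega_j=\omega(\pi j/m)$. Write $\Phi(b_+,b_-)$ for the sequence that equals $\sin(\pi jt/m)(e^{\ii\omega_jt}b_++e^{-\ii\omega_jt}b_-)$ on $\{0,\dots,m\}$ and vanishes elsewhere. Summation by parts in the cross term shows that
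\begin{equation}\label{eq:iso}
\|\Phi(b_+,b_-)\|^2=\tfrac m2\big(\|b_+\|^2+\|b_-\|^2\big)(1+\mathrm O(x))
\end{equation}
for arbitrary $b_\pm$, with $b_-=0$ if $d=1$. As $m|\omega-\omega_j|\le K\sqrt x$, \eqref{eq:plane} gives $\|v-\Phi(b_+,b_-)\|\le K\sqrt{xm}\,\beta$. So $\|v\|$ is of order $\sqrt m\beta$, which proves the bound on $\|v\|_\infty$.

By \eqref{eq:relaxed}, $\|(\mu_0-T)v\|^2\le\mu_0\langle(\mu_0-T)v,v\rangle\le Kx^2\|v\|^2$. Shifting the sine envelope by $h$ changes it by at most $K|h|x\sqrt m$ in $\ell^2$, and $|\omega_j-\theta_0|\le Kx$. Thus
\[
\|T\Phi(b_+,b_-)-\Phi(F(\theta_0)b_+,F(-\theta_0)b_-)\|\le Kx\sqrt m\,\beta .
\]
With \eqref{eq:iso} these estimates give $\|(\mu_0-F(\pm\theta_0))b_\pm\|\le K\sqrt x\beta$. Since $\mu_0$ is simple, $b_+$ and $b_-$ lie within $K\sqrt x\beta$ of $\mathbb C\varphi$ and $\mathbb C\bar\varphi$, respectively. Taking real parts proves the bound on $\operatorname{dist}(v,\mathcal V_j)$.
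\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:pop}}]
Write $C_m$ for $C$. Decrease $x_0$ so that $x_0$ and the quantity $K\sqrt{x_0}$ of Lemma \ref{le:wave} are at most $1/4$, and put $\alpha=x_0/(2\pi)$. All eigenvalues of $C_m$ are smaller than $\mu_0$, since $\mu<\mu_0$ almost everywhere. Every eigenvalue $\Lambda(x)$ with $0<x\le x_0$ receives a \emph{label} $j$ from the lemma, determined by $|mx-\pi j|\le1/4$. Each label occurs at most $d$ times, because $d+1$ orthonormal vectors cannot all lie within $1/4$ of $\mathcal V_j$. We show that $\lambda_k$ has label $j$ whenever $k\in I_j$ and $m\ge j/\alpha$. The theorem then follows from the lemma and \eqref{eq:Lambda}.

\emph{Fixed $j$ and large $m$.} Choose a $C^1$ family of unit top eigenvectors of $F(\theta)$ near $\theta_0$, with value $\varphi$ and derivative $\dot\varphi$ at $\theta_0$. For complex $u\in C_c^\infty(0,1)$, let
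\[
v^u_t=m^{-1/2}e^{\ii\theta_0t}\big(u(t/m)\varphi-\ii m^{-1}u'(t/m)\dot\varphi\big).
\]
By Poisson summation, $\tilde v^u(\theta_0+y)=\sqrt m\,\tilde u(my)(\varphi+y\dot\varphi)$ for $|y|\le\pi$, up to an error smaller than every power of $1/m$. The vector $\varphi+y\dot\varphi$ is within $\mathrm o(y)$ of a unit top eigenvector of $F(\theta_0+y)$. Hence the form of $\mu_0-F(\theta_0+y)$ at this vector is $ay^2+\mathrm o(y^2)$. Dominated convergence gives
\[
\|v^u\|^2\to\int|u|^2,\qquad m^2\langle(\mu_0-T)v^u,v^u\rangle\to a\int|u'|^2 .
\]
For $\eta>0$, take a $j$-dimensional space of such $u$ on which $\int|u'|^2\le(\pi^2j^2+\eta)\int|u|^2$. If $d=2$, use also the conjugates of the vectors $v^u$. Their transforms concentrate at $-\theta_0$, so the cross terms are smaller than every power of $1/m$. The min-max principle yields $\limsup m^2(\mu_0-\lambda_{dj})\le a\pi^2j^2$. For large $m$, the first $dj$ eigenvalues thus have labels at most $j$. Each of these labels must then occur exactly $d$ times, which proves the claim for large $m$.

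\emph{From $m+1$ down to $m$.} Let $m\ge j/\alpha$ and $k\in I_j$, and assume the claim for $m+1$. On $\HH^{m+1}$ let $D_\tau=\operatorname{diag}(1,\dots,1,\tau)$ for $0\le\tau\le1$. The $k$th eigenvalue $\lambda(\tau)$ of $D_\tau C_{m+1}D_\tau$ is continuous in $\tau$. At $\tau=1$ and $\tau=0$ it is the $k$th eigenvalue of $C_{m+1}$ and of $C_m$, respectively.

If $\lambda(\tau)>0$ and $y$ is a corresponding eigenvector, then $v=D_\tau y\neq0$ satisfies \eqref{eq:relaxed}. Indeed, $(Tv)_m=\lambda(\tau)\tau^{-2}v_m$ for $\tau>0$, and $v_m=0$ for $\tau=0$. Since $(\pi j+1)/m<x_0$, Lemma \ref{le:wave} shows that $\lambda(\tau)$ never equals $\Lambda((\pi j\pm1)/m)$. At $\tau=1$ it lies between these two values, because $|(m+1)x-\pi j|\le1/4$ implies $|mx-\pi j|\le1/2$. So it lies between them at $\tau=0$, and its label is $j$.
\end{proof}

\subsection{The limiting operator}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:W}}]
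(a) The function $e^{\ii\xi/2}\tilde e_j(\xi)$ is real for odd $j$ and imaginary for even $j$. So $\tilde e_j\overline{\tilde e_l}$ is real if $j-l$ is even and imaginary otherwise. All claims now follow from the It\^o isometry, once we know that $(2\pi)^{-1}\int|\tilde e_j|^2|\tilde e_l|^2=\kappa_{jl}$. By Plancherel's identity this integral equals $2\int_0^1\gamma_j\gamma_l$, where
\[
\gamma_j(y)=\int e_j(s+y)e_j(s)\,ds=(1-y)\cos(\pi jy)+\frac{\sin(\pi jy)}{\pi j}.
\]
For $b\in\pi\mathbb Z\setminus\{0\}$ we have $\int_0^1(1-y)^2\cos(by)\,dy=2/b^2$ and $\int_0^1(1-y)\sin(by)\,dy=1/b$. These formulas give the stated value.

(b) By (a), $\E\|V\|_\hs^2\le K\sum_{j,l}(jl)^{-2}<\infty$. As $V$ is compact, $1-\rho V+zA^{-1}\ge1/2$ for some random $z>0$. So the form is closed and bounded below, and
\begin{equation}\label{eq:res}
(H_\rho+z)^{-1}=A^{-1/2}(1-\rho V+zA^{-1})^{-1}A^{-1/2}
\end{equation}
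is compact. If $d=2$, then $H_\rho$ commutes with multiplication by $\ii$, because $W(\ii u,\ii w)=W(u,w)$. If $e_j$ is an eigenfunction of $H_\rho$, then $W(e_j,e_{j+2})=0$, which has probability zero.

It remains to bound the multiplicities. Let $h$ be a Hermite function and $\zeta=\int h\,dB$. Let $E_h$ be the bounded operator with form $(\pi d)^{-1/2}\int h\re(\tilde u\overline{\tilde w})$. Then $H_\rho=H'-\rho\zeta E_h$ with $H'$ independent of $\zeta$. By Rellich's theorem \citep[Theorem VII.3.9]{Kato}, the family $H'-tE_h$ has eigenvalues and a complete orthonormal system of eigenvectors that are analytic in $t\in\mathbb R$. Outside a countable set of $t$, only identical eigenvalue branches meet. At such $t$, differentiating the eigenvalue equations shows that the compression of $E_h$ to each eigenspace is a scalar. Since $\zeta$ has a density, this holds for $H_\rho$ a.s., simultaneously for all Hermite functions $h$.

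Consequently, orthonormal $u,w$ in one eigenspace satisfy $\re(\tilde u\overline{\tilde w})=0$ and $|\tilde u|=|\tilde w|$ on $\mathbb R$. Then $(\tilde w-\ii\tilde u)(\tilde w+\ii\tilde u)=0$. Both factors are entire, so $w=\pm\ii u$. This is impossible if $d=1$, and it forces dimension two if $d=2$.
\end{proof}

\subsection{The empirical eigenelements}

Fix $L$, let $j=\mathrm o(m)$, and put $\omega=\omega(\pi j/m)$. For $|l-j|\le L$, \eqref{eq:Lambda} gives $m|\omega(\pi l/m)-\omega|\to0$. By Theorem \ref{th:pop} and the first claim of Lemma \ref{le:clt}, the range of $P_l$ has an orthonormal basis $(b_k)_{k\in I_l}$ with $\|b_k-J_\omega u_k\|\to0$. In these bases, Lemmas \ref{le:var} and \ref{le:clt} give
\begin{equation}\label{eq:blocks}
\big(P_l\Delta P_{l'}/(\mu_0\sigma)\big)_{|l-j|,|l'-j|\le L}\simeq\big(W_{ll'}\big)_{|l-j|,|l'-j|\le L}.
\end{equation}
As in the relative perturbation theory of \cite{MR} and \cite{JW}, we measure $\Delta$ against a resolvent of $C$.

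\begin{proof}[\textbf{Proof of Theorem \ref{th:threshold}}]
Put $g=j/m^2$ and $\bar\lambda=\lambda_{dj}$. Note that $\sigma/g$ is a constant multiple of $r/j$.

(a) Choose $\alpha'\le\alpha/4$ so small that $|\lambda_k-\bar\lambda|\le ag/2$ for $k\in I_j$ and $j\le\alpha'm$. Let
\[
\delta=\big\|\Delta(|C-\bar\lambda|+g)^{-1}\big\|_\hs .
\]
On the orthogonal complement of the ranges of $P_l$, $l\le\alpha m$, we have $|C-\bar\lambda|\ge c$. By \eqref{eq:gap} and Lemma \ref{le:var},
\begin{equation}\label{eq:delta}
\E\delta^2\le K\sigma^2m^4\sum_{l\ge1}\frac1{(|l^2-j^2|+j)^2}+K\frac{m^2}n\le K\frac{r^2}{j^2}.
\end{equation}
On the circle $|z-\bar\lambda|=ag$, \eqref{eq:gap} gives $|z-\lambda|\ge c(|\lambda-\bar\lambda|+g)$ for all $\lambda$ in the spectrum of $C$. So $\|\Delta(z-C)^{-1}\|_\op\le K\delta$ there.

Suppose that $K\delta\le1/2$. Then the spectrum of $C+\tau\Delta$ avoids the circle for $0\le\tau\le1$. By continuity, the enclosed eigenvalues of $\hat C$ are exactly those with indices in $I_j$. Integrating the Neumann series of $(z-\hat C)^{-1}$ over the circle gives $\|\hat P_j-P_j\|_\op\le K\delta$ and
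\begin{equation}\label{eq:expand}
\hat P_j-P_j=\sum_{k\in I_j}(c_k\otimes y_k+y_k\otimes c_k)+\mathrm O(\delta^2),\qquad y_k=(\lambda_k-C)^{-1}(1-P_j)\Delta c_k .
\end{equation}
All terms have rank at most $4d$, so both estimates also hold in Hilbert--Schmidt norm. If $K\delta>1/2$, then $\|\hat P_j-P_j\|_\hs\le2\le4K\delta$. Now \eqref{eq:delta} proves (a).

(b) Sufficiency follows from (a). Necessity follows from \eqref{eq:none} applied along a subsequence, so it remains to prove \eqref{eq:none}. Put $P=P_j$, $Q=P_{j+2}$ and $s=g+\|\Delta P\|_\op+\|\Delta Q\|_\op$. Since $\liminf r/j>0$, Lemma \ref{le:var} gives $s=\mathrm O_\Prob(\sigma)$. On the ranges of $P$ and $Q$ we have $|C-\bar\lambda|\le Kg$.

Let $\hat C\hat c=\hat\lambda\hat c$ with $\|\hat c\|=1$ and $\|(1-P)\hat c\|\le\eta\le1/2$. Applying $P$ to the eigenvalue equation gives $|\hat\lambda-\bar\lambda|\le Ks$. Applying $Q$ gives
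\[
Q\Delta P\hat c=(\hat\lambda-C)Q\hat c-Q\Delta(1-P)\hat c .
\]
Hence the smallest singular value of the $d\times d$ block $Q\Delta P$ is at most $K\eta s$. By \eqref{eq:blocks} and Proposition \ref{pr:W}(a), this singular value divided by $\mu_0\sigma$ is $\simeq|W(e_j,e_{j+2})|$. The variance of $W(e_j,e_{j+2})$ is at least $1/(2\pi^2)$, and \eqref{eq:none} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:sub}}]
Keep the notation of the preceding proof. Now $\delta=\mathrm O_\Prob(r/j)=\mathrm o_\Prob(1)$, so \eqref{eq:expand} gives
\[
(j/r)^2\|\hat P_j-P_j\|_\hs^2=2(j/r)^2\sum_{k\in I_j}\|y_k\|^2+\mathrm o_\Prob(1).
\]
By \eqref{eq:gap}, the components of the $y_k$ in the ranges of $P_l$, $0<|l-j|\le L$, contribute
\[
(2+\mathrm o(1))\sum_{0<|l-j|\le L}\frac{j^2\,\|P_l\Delta P_j\|_\hs^2}{(l^2-j^2)^2\mu_0^2\sigma^2}.
\]
The rest of the spectrum has distance at least $cLg$ from $\lambda_k$. By Lemma \ref{le:var}, its contribution has expectation at most $K/L^2$. The corresponding tail of $\Xi_j^2$ obeys the same bound. Applying \eqref{eq:blocks} and letting $L\to\infty$ proves the limit law for the projections. Tightness follows from $\sup_j\E\Xi_j^2<\infty$ and $\Xi_j^2\ge W(e_j,e_{j+2})^2/32$.

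For the eigenvalues, work on the event $K\delta\le1/2$. The vectors $P_j\hat c_k$, $k\in I_j$, have Gram matrix $1+\mathrm O(\delta^2)$. Since $\|\Delta P_j\|_\op\le Kg\delta$,
\[
(P_j\hat CP_j-\hat\lambda_k)P_j\hat c_k=-P_j\Delta(1-P_j)\hat c_k=\mathrm O(g\delta^2).
\]
Both $P_j(\hat C-\bar\lambda)P_j$ and $\hat\lambda_k-\bar\lambda$ are $\mathrm O(g)$, so the same estimate holds after orthonormalizing these vectors. By Weyl's inequality, the $\hat\lambda_k$, $k\in I_j$, agree with the ordered eigenvalues of the block $P_j\hat CP_j$ up to $\mathrm O(g\delta^2)=\mathrm o_\Prob(\sigma)$. By \eqref{eq:blocks} and Proposition \ref{pr:W}(a), $P_j\Delta P_j=\mu_0\sigma\zeta_NP_j+\mathrm o_\Prob(\sigma)$ with scalars $\zeta_N\simeq W(e_j,e_j)$. Thus $\hat\lambda_k-\lambda_k=\mu_0\sigma\zeta_N+\mathrm o_\Prob(\sigma)$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:crit}}]
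For $j\le\alpha m$ choose orthonormal bases $(b_k)_{k\in I_j}$ of the ranges of $P_j$ such that $\|b_k-J_{\theta_0}u_k\|\to0$ for each fixed $k$. This is possible because $m(\omega(\pi j/m)-\theta_0)\to0$ for fixed $j$. Complete them to an orthonormal basis of $\HH^m$, and let $Uu_k=b_k$. Then
\[
\frac{m^2}{a\pi^2}U^*(\mu_0-\hat C)U=D-rG,\qquad D=\frac{m^2}{a\pi^2}U^*(\mu_0-C)U,\qquad G=\frac{U^*\Delta U}{\mu_0\sigma}.
\]
The operator $D$ commutes with $\Pi_j$ for $j\le\alpha m$. By \eqref{eq:gap}, its restriction to the range of $\Pi_j$ is at least $j^2/2$, and it tends to $j^2$ for fixed $j$. On the complement of these ranges, $D\ge cm^2$. Hence $\|D^{-1}-A^{-1}\|_\op\to0$.

Let $V_N=D^{-1/2}GD^{-1/2}$ and $\Pi_{>L}=1-\sum_{j\le L}\Pi_j$. For $0\le L\le\alpha m$, Lemma \ref{le:var} gives
\[
\E\|GD^{-1}\Pi_{>L}\|_\hs^2\le K\sum_{j>L}j^{-4}+Km^{-4}\E\|G\|_\hs^2\le K(L+1)^{-3}.
\]
Moreover,
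\[
\|V_N\Pi_{>L}\|_\hs^2=\operatorname{tr}(GD^{-1}GD^{-1}\Pi_{>L})\le\|GD^{-1}\|_\hs\,\|GD^{-1}\Pi_{>L}\|_\hs .
\]
So $\E\|V_N\Pi_{>L}\|_\hs^2\le K(L+1)^{-3/2}$. The finite corners of the self-adjoint operator $V_N$ converge in law to those of $V$ by \eqref{eq:blocks}. Therefore $V_N\to V$ in law in the space of Hilbert--Schmidt operators.

By Skorokhod's representation we may assume that this convergence is almost sure, with $G=D^{1/2}V_ND^{1/2}$. Take $z$ as in \eqref{eq:res}. For large $N$ the operator $1-rV_N+zD^{-1}$ is at least $1/4$, and
\[
(D-rG+z)^{-1}=D^{-1/2}(1-rV_N+zD^{-1})^{-1}D^{-1/2}\to(H_\rho+z)^{-1}
\]
in operator norm. The eigenvalues of the limit are isolated and have multiplicity $d$. Hence the largest eigenvalues converge, as do the spectral projections of consecutive groups of $d$ eigenvalues. These projections have rank $d$, so they also converge in Hilbert--Schmidt norm.
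\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:super}}]
Choose any maximizer $\theta_0\in[0,\pi]$ of $\mu$ with a corresponding $\varphi$, and let $J=J_{\theta_0}$. The function $\mu_0-\langle F(\theta)\varphi,\varphi\rangle$ is nonnegative, $C^2$, and zero at $\theta_0$. So it is at most $K|e^{\ii\theta}-e^{\ii\theta_0}|^2$. Passing to the real part of a sequence does not increase the form of $\mu_0-T$. For fixed $l$, Parseval's identity thus gives
\[
0\le\langle(\mu_0-C)Je_l,Je_l\rangle\le\frac Km\sum_t\big|e_l(\tfrac{t+1}m)-e_l(\tfrac tm)\big|^2=\mathrm O(m^{-2})=\mathrm o(\sigma).
\]
Fix integers $L\ge k$ and $p\ge1$. By Lemma \ref{le:clt}, the vectors $Je_p,Je_{2p},\dots,Je_{Lp}$ are asymptotically orthonormal, and the matrix of the form $(\hat C-\mu_0)/(\mu_0\sigma)$ on them converges in law to $(W(e_{lp},e_{l'p}))_{l,l'\le L}$. As $p\to\infty$, this matrix converges in law to a diagonal matrix with independent $\mathcal N(0,2/(3d))$ entries, by Proposition \ref{pr:W}(a). The $k$th largest of these entries tends to infinity in probability as $L\to\infty$. The min-max principle now gives $(\hat\lambda_k-\mu_0)/\sigma\to\infty$ in probability.

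Fix $M>0$ and a unit vector $v$. On the event $\hat\lambda_k\ge\mu_0+M\sigma$,
\[
\hat c_k=(\hat\lambda_k-C)^{-1}\Delta\hat c_k=\int_{\hat\lambda_k}^\infty(s-C)^{-2}\Delta\hat c_k\,ds,
\]
and therefore
\[
|\langle\hat c_k,v\rangle|\le\int_{\mu_0+M\sigma}^\infty\|\Delta(s-C)^{-2}v\|\,ds .
\]
The vectors $(s-C)^{-2}v$ are nonrandom and have norm at most $(s-\mu_0)^{-2}$. By Minkowski's inequality and Lemma \ref{le:var}, the last integral has $L^2$ norm at most $K/M$. Hence
\[
\E\langle\hat c_k,v\rangle^2\le K/M^2+\Prob(\hat\lambda_k<\mu_0+M\sigma)
\]
uniformly in $v$. Let $N\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co:arma}}]
For $0<\eta\le\alpha$, let $Q=\sum_{j\le\eta m}P_j$. For the eigenfunctions in its range, Theorem \ref{th:pop} gives $\|\Psi_mc_k\|\le Km^{-1/2}\sum_i\|\psi_i\|_\op$. So $\|\Psi_mQ\|_\hs^2\le K\eta$.

(a) For small $\eta$ and large $m$ we have $\|\Psi_m(1-Q)\|_\hs^2\ge c$. All indices $k$ contributing to this norm exceed $\eta m$, which proves the claim.

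(b) Lemma \ref{le:var} gives $\|\Delta\|_\op=\mathrm o_\Prob(1)$, so $\hat\lambda_L=\mu_0+\mathrm o_\Prob(1)$ by \eqref{eq:gap}. On the range of $1-Q$ we have $C\le\mu_0-c\eta^2$ for large $m$. With probability tending to one, the $\sin\theta$ theorem of \cite{DK} therefore gives
\[
\|(1-Q)\hat Q\|_\op\le\frac{\|\Delta\|_\op}{\hat\lambda_L-\mu_0+c\eta^2}=\mathrm o_\Prob(1).
\]
Thus $\|\Psi_m\hat Q\|_\op\le\sqrt{K\eta}+\mathrm o_\Prob(1)$ for every $\eta$, that is, $\|\Psi_m\hat Q\|_\op=\mathrm o_\Prob(1)$. Finally, $\|\hat\Psi\hat Q-\Psi_m\|_\op\ge\|\Psi_m(1-\hat Q)\|_\op\ge\|\Psi_m\|_\op-\|\Psi_m\hat Q\|_\op$.
\end{proof}

\end{document}
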